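\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}
\usepackage[square,comma,numbers]{natbib}

\def\ci{\!\perp\!}

\begin{document}

\title[]{A Short Proof of the Bounds of the Causal Effect Under Outcome-Independent MNAR Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We simplify the proof of Pe\~na's bounds for contrasts of potential outcome probabilities when a confounder is missing not at random and the missingness is outcome-independent. The proof takes one identity from the structural equation of the outcome, and then compares three random variables pointwise. The same identity gives the accompanying sensitivity analysis and shows that the bounds are not sharp.
\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (4,0) (D) {$D$};
\node at (2,2.5) (U) {$U$};
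\node at (2,0.9) (R) {$R$};
\draw[->] (U) -- (E);
\draw[->] (U) -- (D);
\draw[->] (E) -- (D);
\draw[->,dashed] (E) -- (R);
\draw[->,dashed] (U) -- (R);
\end{tikzpicture}
\caption{The causal model. Missingness may depend on the exposure and the confounder (dashed edges).}\label{fig:graph}
\end{figure}

\section{Introduction}\label{sec:introduction}

Our subject is the effect of a binary exposure $E$ on a binary outcome $D$ in the model of Figure \ref{fig:graph}. The confounder $U$ has any finite number of categories, and it is recorded only when the binary indicator $R$ equals 0. The data thus determine $p(D,E,U,R=0)$ and $p(D,E,R=1)$, which we call the observed distributions. Since $R$ may depend on $U$ itself, the confounder is missing not at random (MNAR). Since $R \ci D | E,U$, the missingness is called outcome-independent.

The works \cite{DingandGeng2014,Yangetal.2019} identify the causal effect in this model under a rank condition. For a binary outcome, that condition fails as soon as $U$ has three categories. The work \cite{Pena2025} by Pe\~na bounds the effect for any number of categories. Its main result is its Equation 3, together with the resulting bounds for contrasts.\footnote{Equation numbers and comparisons refer to the arXiv version of \cite{Pena2025}.} We know of no proof other than the one given there, which extends an argument for unmeasured confounders \cite{Pena2022,Pena2024}.

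That proof expands the probability of the potential outcome $D_e$ first over $E$ and then over $R$. It invokes the counterfactual independence $D_e \ci E | U,R$ to derive one adjustment formula for $R=0$ and another for $R=1$. It then invokes $D \ci R | E,U$ to rewrite the latter in terms of complete cases, bounds it, and substitutes back. We replace the two independences, the two adjustment formulas and the rewriting step with a single identity, which is immediate from the definition of the model. The nested expansion is not needed either, because the bounds and the target turn out to be the means of three ordered random variables.

The original proof is already elementary, so the gain is one of economy, and our ingredients are familiar. Bounding the outcome risk by its extremes over $U$ is the idea of the works \cite{Pena2025,Pena2022,Pena2024}. That complete cases identify the effect within each level of $U$ is noted in the work \cite{Yangetal.2019}. Replacing an unobserved potential outcome by its regression on the confounder is a standard device \cite{Imbens2004}, and so is filling in unobserved quantities with their extreme values \cite{Manski1990,HorowitzandManski2000}.

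Section \ref{sec:bounds} contains the whole proof, followed by an example in Section \ref{sec:example}. Section \ref{sec:SA} obtains the sensitivity analysis of \cite{Pena2025}, and Section \ref{sec:discussion} comments on the scope of the argument. Sharpness is treated in the appendix.

\section{Bounds}\label{sec:bounds}

Our assumptions are those of \cite{Pena2025}: Each variable is a function of its parents in Figure \ref{fig:graph} and its own error, the errors are independent, and $p(D,E,U,R=0)>0$. In particular, $D=f(E,U,\epsilon)$, and the potential outcome under exposure level $e$ is $D_e=f(e,U,\epsilon)$.

For $e \in \{0,1\}$, let
\[
q_e(u)=p(D=1|E=e,U=u,R=0)
\]
and let $m(e)$ and $M(e)$ be the minimum and maximum of $q_e(u)$ over $u$. Let also $\pi(e)=p(E=e,R=1)$ and
\begin{align*}
B(e)&=p(D=1,E=e)+\sum_u q_e(u)\, p(E=1-e,U=u,R=0)\\
LB(e)&=B(e)+\pi(1-e)\, m(e)\\
UB(e)&=B(e)+\pi(1-e)\, M(e).
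\end{align*}
All these quantities are functions of the observed distributions. We now prove that $LB(e)$ and $UB(e)$ bound $p(D_e=1)$.

The variables $E$, $U$ and $R$ are functions of the errors other than $\epsilon$, so they are jointly independent of $\epsilon$. Hence, $p(D_e=1|E,U,R)$ is a function of $U$ alone. Evaluating it at $E=e$ and $R=0$, where $D_e=D$, gives
\begin{equation}\label{eq:key}
p(D_e=1|E,U,R)=q_e(U).
\end{equation}
Now define three random variables by cases:
\[
\begin{array}{l|ccc}
 & \;E=e\; & \;E=1-e,\ R=0\; & \;E=1-e,\ R=1\;\\
\hline
X^- & D & q_e(U) & m(e)\\
X   & D & q_e(U) & q_e(U)\\
X^+ & D & q_e(U) & M(e)
\end{array}
\]
The means of $X^-$ and $X^+$ are $LB(e)$ and $UB(e)$ by definition. The mean of $X$ is $p(D_e=1)$, because $X=D_e$ when $E=e$, and otherwise $X$ is the conditional mean of $D_e$ by Equation \ref{eq:key}. Since $X^- \leq X \leq X^+ \leq 1$, taking means gives
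\begin{equation}\label{eq:bounds}
LB(e) \leq p(D_e=1) \leq UB(e) \leq 1
\end{equation}
which completes the proof.

This is Equation 3 of \cite{Pena2025}, up to two differences in appearance. There, the sum in $B(e)$ is written as $p(D_e=1|E=1-e,R=0)\,p(E=1-e,R=0)$, which is the same number by Equation \ref{eq:key}. Moreover, the upper bound is written as $\min(1,UB(e))$, and Equation \ref{eq:bounds} shows that this truncation is redundant.

Finally, a contrast is a function $g(x,y)$ that is non-decreasing in $x$ and non-increasing in $y$, such as the ratio or difference of risks or of odds. For every contrast, Equation \ref{eq:bounds} gives
\begin{equation}\label{eq:contrast}
g\big(LB(1),UB(0)\big) \leq g\big(p(D_1=1),p(D_0=1)\big) \leq g\big(UB(1),LB(0)\big).
\end{equation}
Ratios and odds are well defined here. Indeed, each row of the table takes both values 0 and 1 with positive probability when $E=e$, so its mean lies strictly between 0 and 1.

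\subsection{Example}\label{sec:example}

The running example of \cite{Pena2025} has a ternary confounder with
\begin{align*}
p(U)&=(0.4,0.5,0.1) & p(E=1|U)&=(0.3,0.1,0.2)\\
q_0&=(0.1,0.9,0.7) & p(R=1|E=0,U)&=(0.1,0.95,0.85)\\
q_1&=(0.8,0.3,0.2) & p(R=1|E=1,U)&=(0.2,0.8,0.9).
\end{align*}
Then, $B(0)=0.509$, $B(1)=0.32575$, $\pi(0)=0.5235$ and $\pi(1)=0.082$. The means of $(X^-,X,X^+)$ are $(0.43045, 0.49, 0.74455)$ for $e=1$, and $(0.5172, 0.56, 0.5828)$ for $e=0$. The true risk ratio is thus $0.875$. To two decimals, Equation \ref{eq:contrast} places it in $[0.74,1.44]$, in agreement with \cite{Pena2025}.

\section{Sensitivity Analysis}\label{sec:SA}

Write $w_e(u)=p(E=e,U=u,R=1)$. Spelling out the mean of $X$ gives
\begin{equation}\label{eq:mean}
p(D_e=1)=B(e)+\sum_u q_e(u)\, w_{1-e}(u)
\end{equation}
and averaging Equation \ref{eq:key} over the event $\{E=e,R=1\}$ gives
\begin{equation}\label{eq:constraint}
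p(D=1,E=e,R=1)=\sum_u q_e(u)\, w_e(u).
\end{equation}

The sensitivity analysis of \cite{Pena2025} concerns the case where $\pi(0),\pi(1)>0$ and the analyst supplies numbers $\alpha(e),\beta(e) \in [0,1]$ such that
\[
\alpha(e) \leq p(U=u|E=e,R=1) \leq \beta(e)
\]
for all $e$ and $u$. That is, $\alpha(e)\pi(e) \leq w_e(u) \leq \beta(e)\pi(e)$. Let $S(e)=\sum_u q_e(u)$. Bounding each term in Equation \ref{eq:mean} yields the bounds of that work, namely
\begin{equation}\label{eq:SA}
\alpha(1-e) \leq \frac{p(D_e=1)-B(e)}{\pi(1-e)\,S(e)} \leq \beta(1-e).
\end{equation}
They pass to contrasts as in Equation \ref{eq:contrast}. Bounding each term in Equation \ref{eq:constraint} yields its feasible region for the parameters, namely
\[
0 \leq \alpha(e) \leq p(D=1|E=e,R=1)/S(e) \leq \beta(e) \leq 1.
\]

\section{Discussion}\label{sec:discussion}

We have obtained the bounds of \cite{Pena2025}, under the same assumptions, from one identity and one pointwise comparison. The proof also interprets them: $X^-$ and $X^+$ are what $X$ becomes when every missing value of $U$ is imputed with the category of lowest and highest risk, respectively.

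The only strata that our proof requires to have positive probability are those with $R=0$. The original derivation passes through $p(D=1|E=e,U=u,R=1)$, which the positivity assumption allows to be undefined, e.g., when $U$ is always recorded at exposure level $e$. Such cases need no separate treatment here.

Finally, the pointwise argument carries over to a vector of confounders whose components may be missing separately. Let $R$ be the missingness pattern, with $R=0$ for complete cases and with the same graph and assumptions. Equation \ref{eq:key} is unchanged. When $E=1-e$, let $X^-$ and $X^+$ be the minimum and maximum of $q_e(u)$ over the values $u$ that agree with the recorded components. Their means are determined by the observed data, and they still enclose the mean of $X$.

\section*{Appendix: Sharpness}

The work \cite{Pena2025} also shows that its two pairs of bounds are not sharp in general, with a separate argument for each. One example covers both. Take a model where $q_0=q_1=q$ is not constant, and where $w_0$ and $w_1$ are positive and not constant. By Equation \ref{eq:key}, every model with the same observed distributions satisfies
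\[
p(D_e=1)=\sum_u q(u)\,p(U=u)=p(D=1)
\]
so only one value of $p(D_e=1)$ is possible. By Equation \ref{eq:mean}, this value lies strictly between $LB(e)$ and $UB(e)$, because $w_{1-e}$ is positive and $q$ is not constant. It also satisfies both inequalities in Equation \ref{eq:SA} strictly, because $q$ is positive and $w_{1-e}$ is not constant. Hence, none of these bounds can be attained or approached.

Although nothing above depends on it, Equations \ref{eq:mean} and \ref{eq:constraint} also give the sharp counterpart of Equation \ref{eq:bounds}. Let $W_e$ be the polytope of non-negative vectors $w_e$ that sum to $\pi(e)$ and satisfy Equation \ref{eq:constraint}. Up to rescaling, these two constraints are the linear system in the works \cite{DingandGeng2014,Yangetal.2019}. Optimizing over its solutions is the linear programming approach of the work \cite{BalkeandPearl1997}, which the work \cite{Chenetal.2026} applies to the analogous system for a missing outcome.

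The true pair $(w_0,w_1)$ belongs to $W_0 \times W_1$. Conversely, take any pair in this set. Together with the observed $p(E,U,R=0)$, it defines a distribution of $(E,U,R)$. Generate this distribution from independent errors in the order $U,E,R$, as the graph allows. Then, let $D=1$ exactly when $\epsilon \leq q_E(U)$, where $\epsilon$ is a further independent error, uniform on $[0,1]$. This model reproduces $p(D,E,U,R=0)$ by the definition of $q_e$, and $p(D,E,R=1)$ by the definition of $W_e$. Therefore, the possible values of $(p(D_1=1),p(D_0=1))$ form a rectangle, whose sides are the ranges of Equation \ref{eq:mean} over $W_0$ and $W_1$. Their endpoints are attained at vertices of these polytopes, and two opposite corners of the rectangle give sharp bounds for every contrast.

In the example of Section \ref{sec:example}, $W_0$ is the segment from $(0.045,0.4785,0)$ to $(0,0.3435,0.18)$, and $W_1$ is the segment from $(0.0204,0.0616,0)$ to $(0.092,0,0.154)/3$. Thus, $p(D_1=1)$ ranges over $[0.4648,0.5053]$ and $p(D_0=1)$ over $[0.548,0.56648]$. To two decimals, the sharp interval for the risk ratio is $[0.82,0.92]$. Unlike $[0.74,1.44]$, it excludes the null effect.

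\begin{thebibliography}{10}

\bibitem{DingandGeng2014}
P.~Ding and Z.~Geng.
\newblock {Identifiability of Subgroup Causal Effects in Randomized Experiments with Nonignorable Missing Covariates}.
\newblock {\em Statistics in Medicine}, 33:1121--1133, 2014.

\bibitem{Yangetal.2019}
S.~Yang, L.~Wang, and P.~Ding.
\newblock {Causal Inference with Confounders Missing not at Random}.
\newblock {\em Biometrika}, 106:875--888, 2019.

\bibitem{Pena2025}
J.~M. Pe\~na.
\newblock {Bounds and Sensitivity Analysis of the Causal Effect Under Outcome-Independent MNAR Confounding}.
\newblock In {\em Proceedings of the Fourth Conference on Causal Learning and Reasoning}, PMLR 275:693--703, 2025. Also {\em arXiv:2410.06726}, 2024.

\bibitem{Pena2022}
J.~M. Pe\~na.
\newblock {Simple yet Sharp Sensitivity Analysis for Unmeasured Confounding}.
\newblock {\em Journal of Causal Inference}, 10:1--17, 2022.

\bibitem{Pena2024}
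J.~M. Pe\~na.
\newblock {Simple yet Sharp Sensitivity Analysis for Any Contrast Under Unmeasured Confounding}.
\newblock {\em arXiv:2406.07940}, 2024.

\bibitem{Imbens2004}
G.~W. Imbens.
\newblock {Nonparametric Estimation of Average Treatment Effects Under Exogeneity: A Review}.
\newblock {\em The Review of Economics and Statistics}, 86:4--29, 2004.

\bibitem{Manski1990}
C.~F. Manski.
\newblock {Nonparametric Bounds on Treatment Effects}.
\newblock {\em The American Economic Review}, 80:319--323, 1990.

\bibitem{HorowitzandManski2000}
J.~L. Horowitz and C.~F. Manski.
\newblock {Nonparametric Analysis of Randomized Experiments with Missing Covariate and Outcome Data}.
\newblock {\em Journal of the American Statistical Association}, 95:77--84, 2000.

\bibitem{BalkeandPearl1997}
A.~Balke and J.~Pearl.
\newblock {Bounds on Treatment Effects from Studies with Imperfect Compliance}.
\newblock {\em Journal of the American Statistical Association}, 92:1171--1176, 1997.

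\bibitem{Chenetal.2026}
H.~Chen, D.~Simchi-Levi, and R.~Xiong.
\newblock {AI-Generated Measurements for Identification and Inference with Missing Data: A Weak Shadow Variable Approach}.
\newblock {\em arXiv:2602.16061}, 2026.

\end{thebibliography}

\end{document}
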